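\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bE{\mathbf E}\def\bF{\mathbf F}
\def\bI{\mathbf I}\def\bM{\mathbf M}\def\bN{\mathbf N}\def\bP{\mathbf P}
\def\bT{\mathbf T}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\be{\mathbf e}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bPi{\mathbf\Pi}\def\bDe{\mathbf\Delta}
\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cI{\mathcal I}\def\cM{\mathcal M}
\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\hQ{\widehat{\mathcal Q}}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\F{\mathrm F}

\begin{document}
\title{A Short Proof of Exact Low Rank Tensor Completion\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
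\maketitle

\begin{abstract}
We give a short proof of the theorem of Xia and Yuan that an incoherent third order tensor of low multilinear ranks can be recovered exactly, in polynomial time, from uniformly sampled entries. The algorithm is a hard thresholding iteration whose tangent space operator is computed once and never updated. The only probabilistic tool is the matrix Bernstein inequality. No tensor spectral or nuclear norm, empirical process, manifold geometry or leave-one-out argument is needed. The proof covers the full parameter range of the original theorem, gives geometric convergence, and lowers the sample size. For a $d\times d\times d$ tensor of ranks $(r,r,r)$ with bounded coherence and condition number, $O((r^3d^{3/2}+r^5d)\log d)$ entries suffice.
\end{abstract}

\section{Introduction}

Suppose that a tensor $\bT\in\RR^{d_1\times d_2\times d_3}$ of multilinear ranks $(r_1,r_2,r_3)$ is observed at $n$ independent, uniformly distributed positions. Tensor completion asks for the remaining entries. Write $d=\max_jd_j$ and $r=\max_jr_j$, and let $\mu_0$ and $\kappa_0$ bound the coherence and the condition number of $\bT$. \citet[Theorem 1]{XY} proved that, for any $\alpha\ge1$, a polynomial time algorithm recovers $\bT$ exactly with probability at least $1-d^{-\alpha}$ once
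\begin{equation}\label{eq:XY}
n\ge C\left\{\alpha^3\mu_0^3\kappa_0^4r_1r_2r_3(rd_1d_2d_3)^{1/2}\log^{7/2}d+\alpha^6\mu_0^6\kappa_0^8(r_1r_2r_3)^2rd\log^6d\right\}.
\end{equation}
The order $d^{3/2}$ had been reached earlier by an intractable convex program \citep{YZ}, under orthogonal decomposability \citep{JO}, and for approximate recovery \citep{BM,MS}.

The proof of Xia and Yuan has two stages. The singular spaces of the unfoldings are first estimated from a matrix valued U-statistic, and the estimates are then refined by gradient descent on a product of Grassmannians. Most of the work lies in the second stage. It requires bounds on the loss and on its derivative along geodesics, and these rest on an empirical process over a tensor nuclear norm ball, which is in turn controlled by the spectral norm of a sparse random tensor.

Later proofs give stronger conclusions, but remain long. The closest result is that of \citet{Tong}, who obtain geometric convergence of scaled gradient descent from about $\kappa_0^3r^{5/2}d^{3/2}\log^3d$ entries. Their analysis also uses concentration bounds for tensors, and it follows the four Tucker factors up to changes of basis. \citet{WCW} treat Riemannian gradient descent by a leave-one-out induction, with about $\kappa_0^8r^6d^{3/2}\log^3d$ entries. \citet{CLX} analyze a trimmed Riemannian method in the tensor train format, and \citet{CLPC} and \citet{LM} work under assumptions on a CP decomposition.

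The purpose of this article is to prove the theorem using matrix concentration alone. Two observations make this possible. The first is that the tangent space need not follow the iterates. We estimate it once and apply it to an independent batch of observations, which is then reused at every step. Concentration is therefore needed only for a few fixed operators. The second concerns the part of the error that lies outside the tangent space. Each of its terms is small in \emph{two} modes, and the third mode can be discarded by incoherence. What is left is a sum over the edges of a bipartite random graph, which again involves only a matrix. In addition, we trim projection matrices and not bases, so there are no rotations to align and no core tensor to estimate.

The individual devices are known. Estimating the second moment of an unfolding is the idea of \citet{XY} and \citet{MS}. Our product of two independent batches is a variant of the decoupled statistic in the proof of Xia and Yuan. They also split the error along the tangent space, using the operator $\cQ$ of \citet{YZ}. Our iteration is a form of Riemannian hard thresholding \citep{KSV,RSS}, frozen as in the classical chord method \citep{Kelley}. Row trimming, and the use of a random graph to bound the quadratic error, come from matrix completion \citep{KMO,CW,ZL,CL}. So does the isometry between a true tangent space and an independently estimated one, which \citet{Wei} use with a fresh batch at each step of their initialization. Our contribution is the arrangement that reduces the tensor problem to these matrix arguments.

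Section \ref{sec:prelim} fixes notation and records two lemmas. Section \ref{sec:main} gives the algorithm and the main theorem, and Sections \ref{sec:init} and \ref{sec:local} state the results for its two stages. Section \ref{sec:disc} contains some remarks. The proofs are in Section \ref{sec:proof}, apart from two routine ones in the appendix.

\section{Preliminaries}\label{sec:prelim}

For a tensor $\bA$, let $\cM_j(\bA)$ be its mode-$j$ unfolding, the matrix whose columns are the mode-$j$ fibers. We write $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. The largest Euclidean norm of a row of $\bB$ is $\|\bB\|_{2,\infty}$. Put $D=d_1d_2d_3$. Tensors are identified with vectors in $\RR^D$, with standard basis $\be_\omega$, $\omega=(i_1,i_2,i_3)$, so that linear operators on tensors are $D\times D$ matrices. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$.

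The trilinear product is $(\bB_1,\bB_2,\bB_3)\cdot\bA=(\bB_1\otimes\bB_2\otimes\bB_3)\bA$, where $\otimes$ is the Kronecker product. Its first unfolding is $\bB_1\cM_1(\bA)(\bB_2\otimes\bB_3)^\top$. Hence, with $\Lambda(\bA)=\max_j\|\cM_j(\bA)\|\le\|\bA\|_\F$,
\begin{equation}\label{eq:prod}
\|(\bB_1,\bB_2,\bB_3)\cdot\bA\|_\F\le\Lambda(\bA)\,\|\bB_1\|_\F\|\bB_2\|\|\bB_3\|.
\end{equation}
By symmetry, the Frobenius norm may be placed on any one of the three factors. When all three are single rows, \eqref{eq:prod} bounds one entry of a trilinear product.

The multilinear ranks of $\bT\neq\mathbf0$ are $r_j=\operatorname{rank}\cM_j(\bT)$. Let $\bP_j$ be the orthogonal projection onto the column space of $\cM_j(\bT)$. Then $\bT=(\bP_1,\bP_2,\bP_3)\cdot\bT$. In particular each rank is at most the product of the other two, so
\begin{equation}\label{eq:ranks}
r^2\le r_1r_2r_3 .
\end{equation}
The coherence is $\mu(\bT)=\max_j(d_j/r_j)\|\bP_j\|_{2,\infty}^2\ge1$. The condition number is $\kappa(\bT)=\Lambda(\bT)/\min_j\sigma_{\min}(\cM_j(\bT))$, where $\sigma_{\min}$ is the smallest nonzero singular value. Throughout, $\mu(\bT)\le\mu_0$, $\kappa(\bT)\le\kappa_0$, $\alpha\ge1$ and $d\ge2$. We abbreviate
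$$
a_j=(\mu_0r_j/d_j)^{1/2},\qquad \nu=\mu_0^3r_1r_2r_3,\qquad \ell=10\alpha\log d,\qquad \tau=2d^3e^{-\ell}.
$$

Call a $d_j\times d_j$ matrix $\bPi$ \emph{admissible} for mode $j$ if $\|\bPi\|\le1$ and $\|\bPi\|_{2,\infty}\le a_j$. Thus $\bP_j$ is admissible. For a matrix $\bB$ with $d_j$ rows, define the \emph{trimmed projection} $\Pi_j(\bB)$ as follows. Form the orthogonal projection onto $r_j$ leading left singular vectors of $\bB$, breaking ties arbitrarily, and scale each row of norm greater than $a_j$ down to norm $a_j$. The result need not be symmetric or idempotent.

\begin{lemma}\label{lem:trim}
The matrix $\Pi_j(\bB)$ is admissible. If $\bB_0$ has the same size as $\bB$ and the same column space as $\bP_j$, then
$$
\|\Pi_j(\bB)-\bP_j\|_\F\le\frac{3}{\sigma_{\min}(\bB_0)}\min\left\{\|\bB-\bB_0\|_\F,\ \sqrt r\,\|\bB-\bB_0\|\right\}.
$$
\end{lemma}

This standard perturbation bound is proved in Appendix \ref{app:trim}. Beyond elementary linear algebra, we quote only the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp}. It states that if $\bY_t$ are independent centered $p_1\times p_2$ matrices with $\|\bY_t\|\le R$, and both $\|\sum\EE\bY_t\bY_t^\top\|$ and $\|\sum\EE\bY_t^\top\bY_t\|$ are at most $\sigma^2$, then for $z>0$
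$$
\PP\Big\{\Big\|\sum\bY_t\Big\|\ge z\Big\}\le(p_1+p_2)\exp\left(-\frac{z^2/2}{\sigma^2+Rz/3}\right).
$$
The choice $\bY_t=\bZ_t-\EE\bZ$, $R=2K$, $\sigma^2=mV$ and $z=2\sqrt{mV\ell}+3K\ell$ gives the form we use.

\begin{lemma}\label{lem:bern}
Let $\bZ_1,\dots,\bZ_m$ be independent copies of a random matrix $\bZ$ with at most $d^3$ rows and at most $d^3$ columns. If $\|\bZ\|\le K$, $\|\EE\bZ\bZ^\top\|\le V$ and $\|\EE\bZ^\top\bZ\|\le V$, then with probability at least $1-\tau$,
$$
\Big\|\frac1m\sum_{t=1}^m\bZ_t-\EE\bZ\Big\|\le2\sqrt{\frac{V\ell}m}+\frac{3K\ell}m .
$$
\end{lemma}

\section{Tensor Completion}\label{sec:main}

We observe $(\omega_t,T(\omega_t))$ for $1\le t\le n$, where the $\omega_t$ are independent and uniform on $[d_1]\times[d_2]\times[d_3]$. Form three consecutive batches $\Omega_1,\Omega_2,\Omega_3$ of $m=\lfloor n/3\rfloor$ positions each, counted with multiplicity, and set
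$$
\cR_s=\frac Dm\sum_{\omega\in\Omega_s}\be_\omega\be_\omega^\top\quad(s=1,2,3),\qquad \cR=\cR_3 .
$$
Each $\cR_s$ is diagonal and nonnegative, its mean is the identity $\cI$, and $\cR_s\bT$ is known from the data.

For square matrices $\bB_1,\bB_2,\bB_3$ of orders $d_1,d_2,d_3$, define
$$
\cQ[\bB_1,\bB_2,\bB_3]=\bI\otimes\bB_2\otimes\bB_3+\bB_1\otimes\bI\otimes\bB_3+\bB_1\otimes\bB_2\otimes\bI-2\,\bB_1\otimes\bB_2\otimes\bB_3,
$$
and let $\cQ=\cQ[\bP_1,\bP_2,\bP_3]$. This operator is symmetric. It fixes every tensor of one of the forms
\begin{equation}\label{eq:tangent}
(\bB,\bP_2,\bP_3)\cdot\bA,\qquad(\bP_1,\bB,\bP_3)\cdot\bA,\qquad(\bP_1,\bP_2,\bB)\cdot\bA,
\end{equation}
because one of its four terms does so and the other three cancel. We refer to the span of these tensors as the tangent space. The algorithm estimates $\cQ$ from the first two batches and iterates on the third. Its inputs are the data, the ranks and $\mu_0$.

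\begin{algorithm}[ht]
\caption{Hard thresholding with a frozen tangent space}\label{alg}
\begin{algorithmic}[1]
\State For $j=1,2,3$, compute $\widehat\bN_j=\cM_j(\cR_1\bT)\cM_j(\cR_2\bT)^\top$ and $\widehat\bPi_j=\Pi_j(\widehat\bN_j)$.
\State Set $\hQ=\cQ[\widehat\bPi_1^\top,\widehat\bPi_2^\top,\widehat\bPi_3^\top]$ and $\bA_0=\hQ\cR\bT$.
\State For $k=0,1,2,\dots$, set $\bA_{k+1}=\Phi(\bA_k)$, where
\begin{align*}
\cH(\bA)&=\big(\Pi_1(\cM_1(\bA)),\,\Pi_2(\cM_2(\bA)),\,\Pi_3(\cM_3(\bA))\big)\cdot\bA,\\
\Phi(\bA)&=\cH(\bA)-\hQ\cR\big(\cH(\bA)-\bT\big).
\end{align*}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bT$ have multilinear ranks $(r_1,r_2,r_3)$, with $\mu(\bT)\le\mu_0$ and $\kappa(\bT)\le\kappa_0$, and let $\alpha\ge1$. There is a universal constant $C$ such that if
\begin{equation}\label{eq:n}
n\ge C\alpha\left\{\mu_0^{5/2}\kappa_0^4\,r^{3/2}(r_1r_2r_3\,d_1d_2d_3)^{1/2}+\mu_0^4\kappa_0^8\,r^2r_1r_2r_3\,d\right\}\log d,
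\end{equation}
then, with probability at least $1-d^{-\alpha}$, the iterates of Algorithm \ref{alg} satisfy
$$
\|\bA_k-\bT\|_\F\le2^{-k}\Lambda(\bT)\qquad\text{for all }k\ge0 .
$$
\end{theorem}

By \eqref{eq:ranks}, $r^{3/2}(r_1r_2r_3)^{1/2}\le r^{1/2}r_1r_2r_3$ and $r^2r_1r_2r_3\le(r_1r_2r_3)^2$. Since $\alpha,\mu_0\ge1$ and $d\ge2$, each term of \eqref{eq:n} is at most an absolute constant times the corresponding term of \eqref{eq:XY}. Theorem \ref{thm:main} therefore contains the theorem of Xia and Yuan.

The initialization and each iteration cost three singular value decompositions and $O(n+d^4)$ arithmetic operations. Exact recovery has the same meaning as in their paper: the iterates computed from one fixed sample converge to $\bT$ itself. Here every iteration also gains one bit of accuracy. If the entries of $\bT$ are fractions with numerators and denominators bounded by $2^b$, then $O(b+\log d)$ iterations, followed by rounding to the nearest such fraction, return $\bT$ with no error.

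Multiplying $\bT$ by a positive number multiplies all iterates by that number. \emph{From now on we assume $\Lambda(\bT)=1$}, so that $\sigma_{\min}(\cM_j(\bT))\ge1/\kappa_0$ and $\|\bT\|_\F\le\sqrt r$.

\section{Estimating Singular Spaces from Two Batches}\label{sec:init}

At the sample sizes of interest, neither factor of $\widehat\bN_j$ need be close to $\cM_j(\bT)$. The factors are independent, however. With one of them held fixed, their product is an average of independent $d_j\times d_j$ matrices, and Lemma \ref{lem:bern} applies.

\begin{theorem}\label{thm:gram}
Fix a mode $j$, and suppose that $x=(\nu d_j\ell/m)^{1/2}$ and $y=(\nu D)^{1/2}\ell/m$ are at most $1$. With probability at least $1-(d^2+3)\tau$,
$$
\|\widehat\bN_j-\cM_j(\bT)\cM_j(\bT)^\top\|\lesssim x+\sqrt{\mu_0r}\,y .
$$
\end{theorem}

Combining this with Lemma \ref{lem:trim} gives the accuracy of the initial projections. The calculation is in Appendix \ref{app:init}.

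\begin{corollary}\label{cor:init}
Let $0<\varepsilon\le1$ and suppose that
\begin{equation}\label{eq:m1}
m\ge\ell\max\left\{\varepsilon^{-1}\kappa_0^2r(\mu_0\nu D)^{1/2},\ \varepsilon^{-2}\kappa_0^4r\nu d\right\}.
\end{equation}
With probability at least $1-3(d^2+3)\tau$,
\begin{equation}\label{eq:close}
\max_j\|\widehat\bPi_j-\bP_j\|_\F\lesssim\varepsilon .
\end{equation}
\end{corollary}

\section{Exact Recovery by a Local Contraction}\label{sec:local}

We need three properties of the last batch. None of them refers to the iterates.

\begin{theorem}\label{thm:sample}
Let $0<\varepsilon\le1$ and suppose that
\begin{equation}\label{eq:m2}
m\ge\varepsilon^{-4}\mu_0^2r^2d\,\ell .
\end{equation}
With probability at least $1-5\tau$,
\begin{equation}\label{eq:iso}
\|\hQ(\cR-\cI)\cQ\|\lesssim\varepsilon^2,\qquad\|\hQ\cR^{1/2}\|\lesssim1,
\end{equation}
and, for all modes $j<j'$ and all $\bu\in\RR^{d_j}$ and $\bv\in\RR^{d_{j'}}$,
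\begin{equation}\label{eq:mix}
\frac{d_jd_{j'}}m\sum_{(i_1,i_2,i_3)\in\Omega_3}u(i_j)v(i_{j'})\lesssim\|\bu\|_1\|\bv\|_1+\varepsilon^2\,\frac{\|\bu\|\|\bv\|}{a_ja_{j'}} .
\end{equation}
\end{theorem}

Inequality \eqref{eq:mix} is the expander mixing property of the bipartite multigraph obtained by forgetting one coordinate of each sampled position. The remaining step is deterministic. It applies to every tensor near $\bT$, which is why the last batch can be reused.

\begin{theorem}\label{thm:contract}
Suppose that \eqref{eq:close}, \eqref{eq:iso} and \eqref{eq:mix} hold with $0<\varepsilon\le r^{-1/2}$. There are absolute constants $C_1,C_2\ge1$ such that $\|\bA_0-\bT\|_\F\le C_1\varepsilon$, and every tensor $\bA$ with $\eta:=\|\bA-\bT\|_\F\le1$ satisfies
$$
\|\Phi(\bA)-\bT\|_\F\le C_2\kappa_0^2\sqrt{\mu_0r}\,(\varepsilon+\eta)\,\eta .
$$
\end{theorem}

\section{Discussion}\label{sec:disc}

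The term $(d_1d_2d_3)^{1/2}$ enters only through Corollary \ref{cor:init}. With the value of $\varepsilon$ chosen below, the last batch needs just $O(\alpha\mu_0^4\kappa_0^8r^4d\log d)$ entries. \citet{LMSZ} showed that nearly linearly many entries suffice for refining a symmetric tensor with incoherent CP factors, using a concentration bound in an incoherent tensor norm. Theorems \ref{thm:sample} and \ref{thm:contract} give a statement of this kind for multilinear ranks.

We have kept the argument short at some cost in the exponents. The leading term of \eqref{eq:n} has fewer logarithms than that of \citet{Tong}, but higher powers of $r$ and $\kappa_0$. Also, the theorem of Xia and Yuan asserts that an algorithm exists, and we prove it with a different algorithm. We make no claim about their Grassmannian gradient descent or about practical performance.

\section{Proofs}\label{sec:proof}

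\begin{proof}[Proof of Theorem \ref{thm:main}]
With $C_1,C_2$ from Theorem \ref{thm:contract}, take
$$
\varepsilon=\frac1{2C_2(1+C_1)\kappa_0^2\sqrt{\mu_0r}}\le r^{-1/2}.
$$
Up to absolute constants, the three lower bounds on $m$ in \eqref{eq:m1} and \eqref{eq:m2} become
$$
\mu_0\kappa_0^4r^{3/2}(\nu D)^{1/2}\ell,\qquad\mu_0\kappa_0^8r^2\nu d\,\ell,\qquad\mu_0^4\kappa_0^8r^4d\,\ell .
$$
The first two are the terms of \eqref{eq:n}, and the third is at most the second by \eqref{eq:ranks}. So for $C$ large enough, Corollary \ref{cor:init} and Theorem \ref{thm:sample} apply. The probability that one of their conclusions fails is at most
$$
(3d^2+14)\tau\le13d^{5-10\alpha}\le d^{9-10\alpha}\le d^{-\alpha}.
$$
Otherwise, Theorem \ref{thm:contract} shows that $\|\bA_0-\bT\|_\F\le C_1\varepsilon\le1$, and that $\|\Phi(\bA)-\bT\|_\F\le\frac12\|\bA-\bT\|_\F$ whenever $\|\bA-\bT\|_\F\le C_1\varepsilon$. Induction on $k$ finishes the proof.
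\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
Take $j=1$, and write $\bM$, $\bM_1$, $\bM_2$ for the first unfoldings of $\bT$, $\cR_1\bT$, $\cR_2\bT$. Since $\bT$ is unchanged by applying $\bP_j$ in mode $j$, inequality \eqref{eq:prod} shows that the rows of $\bM$ have norm at most $a_1$, its columns have norm at most $a_2a_3$, and its entries are at most $a_1a_2a_3=(\nu/D)^{1/2}$ in absolute value. Each $\bM_s$ is an average of $m$ independent copies of $D\,M(i,q)\be_i\be_q^\top$, where $(i,q)$ is a uniform position.

Let $\bB$ be a fixed matrix with $d_2d_3$ rows and at most $d_1$ columns. The matrix $\bZ=D\,M(i,q)\be_i\be_q^\top\bB$ has mean $\bM\bB$, and the entry bound gives
$$
\|\bZ\|\le(\nu D)^{1/2}\|\bB\|_{2,\infty},\qquad\EE\bZ\bZ^\top\preceq\nu\|\bB\|_\F^2\,\bI,\qquad\EE\bZ^\top\bZ\preceq\nu d_1\bB^\top\bB .
$$
Lemma \ref{lem:bern} thus applies with $V=\nu d_1\|\bB\|^2$. For each $s$, with probability at least $1-\tau$,
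\begin{equation}\label{eq:MB}
\|(\bM_s-\bM)\bB\|\lesssim x\|\bB\|+y\|\bB\|_{2,\infty}.
\end{equation}
Use this for $s=2$, with $\bB=\bM^\top$ and with each of the at most $d^2$ vectors $\bB=\be_q$. Since $\|\bM\|,x,y\le1$, we get
$$
\|(\bM_2-\bM)\bM^\top\|\lesssim x+y,\qquad\|\bM_2^\top\|_{2,\infty}\lesssim1 .
$$

Next apply Lemma \ref{lem:bern} to $\bZ=D\,M(i,q)\be_i\be_q^\top$ itself, with $K=(\nu D)^{1/2}$. Its two second moments are diagonal, and their entries are $D$ times the squared row and column norms of $\bM$. We may therefore take $V=\mu_0rD/d_1+\nu d_1$. As $D\ell/(d_1m)=(y/x)^2$, this yields
$$
\|\bM_2\|\lesssim1+\sqrt{\mu_0r}\,y/x .
$$

Finally, condition on $\Omega_2$ and use \eqref{eq:MB} with $s=1$ and $\bB=\bM_2^\top$:
\begin{align*}
\|\bM_1\bM_2^\top-\bM\bM^\top\|&\le\|(\bM_1-\bM)\bM_2^\top\|+\|(\bM_2-\bM)\bM^\top\|\\
&\lesssim x\big(1+\sqrt{\mu_0r}\,y/x\big)+y+(x+y)\lesssim x+\sqrt{\mu_0r}\,y .
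\end{align*}
Lemma \ref{lem:bern} was used at most $d^2+3$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Condition on $\Omega_1$ and $\Omega_2$, so that $\hQ$ is fixed, and let $\cG$ be either $\cQ$ or $\hQ$. Both operators are built from transposes of admissible matrices, and an admissible $\bPi$ has $\|\bPi^\top\be_i\|\le\min\{a_j,1\}$. Bounding the terms of $\cG$ separately gives
$$
\|\cG\|\le5,\qquad\|\cG\be_\omega\|\le5\max_{j\ne j'}a_ja_{j'}\le5\mu_0r(d/D)^{1/2}.
$$
For uniform $\omega$, the matrix $\bZ=D(\hQ\be_\omega)(\cG\be_\omega)^\top$ therefore satisfies
$$
\|\bZ\|\le K:=25\mu_0^2r^2d,\qquad\EE\bZ\bZ^\top\preceq K\hQ\hQ^\top,\qquad\EE\bZ^\top\bZ\preceq K\cG\cG^\top .
$$
Its mean is $\hQ\cG^\top$ and its average over $\Omega_3$ is $\hQ\cR\cG^\top$. Lemma \ref{lem:bern} with $V=25K$, together with \eqref{eq:m2}, gives $\|\hQ(\cR-\cI)\cG^\top\|\lesssim\varepsilon^2$. For $\cG=\cQ$ this is the first part of \eqref{eq:iso}. For $\cG=\hQ$ it gives the second part, because $\|\hQ\cR^{1/2}\|^2=\|\hQ\cR\hQ^\top\|\lesssim\|\hQ\|^2+\varepsilon^2$.

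For \eqref{eq:mix}, take $\bZ=(d_jd_{j'})^{1/2}\be_{i_j}\be_{i_{j'}}^\top$. Its mean is $(d_jd_{j'})^{-1/2}\mathbf1\mathbf1^\top$, and Lemma \ref{lem:bern} applies with $K=V=d$. By \eqref{eq:m2},
$$
\Big\|\frac{d_jd_{j'}}m\sum_{(i_1,i_2,i_3)\in\Omega_3}\be_{i_j}\be_{i_{j'}}^\top-\mathbf1\mathbf1^\top\Big\|\lesssim(d_jd_{j'})^{1/2}\frac{\varepsilon^2}{\mu_0r}\le\frac{\varepsilon^2}{a_ja_{j'}} .
$$
Multiply by $\bu^\top$ on the left and $\bv$ on the right. With two choices of $\cG$ and three pairs of modes, Lemma \ref{lem:bern} was used five times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contract}]
We first show that $\hQ\cR$ nearly fixes the tangent space, and then that $\cH(\bA)-\bT$ nearly lies in it.

\medskip\noindent\textbf{Tangent tensors.}
If $\cQ\bE=\bE$, then
$$
\bE-\hQ\cR\bE=(\cQ-\hQ)\bE-\hQ(\cR-\cI)\cQ\bE .
$$
Changing one factor at a time writes $\cQ-\hQ$ as a signed sum of twelve Kronecker products, counted with multiplicity. Each has one factor $(\bP_j-\widehat\bPi_j)^\top$ and two factors of norm at most $1$. By \eqref{eq:prod}, \eqref{eq:close} and \eqref{eq:iso},
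\begin{equation}\label{eq:lin}
\|\bE-\hQ\cR\bE\|_\F\lesssim\varepsilon\Lambda(\bE)+\varepsilon^2\|\bE\|_\F .
\end{equation}
The choice $\bE=\bT$ gives $\|\bA_0-\bT\|_\F\lesssim\varepsilon+\varepsilon^2\sqrt r\le2\varepsilon$, which is the first assertion.

\medskip\noindent\textbf{Splitting the error.}
Let $\bPi_j=\Pi_j(\cM_j(\bA))$, $\bDe_j=\bPi_j-\bP_j$ and $\delta=3\kappa_0\eta$. We have $\Lambda(\bA)\le1+\eta\le2$, and Lemma \ref{lem:trim} with $\bB_0=\cM_j(\bT)$ gives
$$
\|\bDe_j\|_\F\le\delta,\qquad\|\bDe_j\|_{2,\infty}\le2a_j .
$$
Expanding $\cH(\bA)=(\bP_1+\bDe_1,\bP_2+\bDe_2,\bP_3+\bDe_3)\cdot\bA$ shows that $\cH(\bA)-\bT=\bE+\bF$, where
\begin{align*}
\bE&=(\bP_1,\bP_2,\bP_3)\cdot(\bA-\bT)\\
&\qquad+(\bDe_1,\bP_2,\bP_3)\cdot\bA+(\bP_1,\bDe_2,\bP_3)\cdot\bA+(\bP_1,\bP_2,\bDe_3)\cdot\bA,\\
\bF&=(\bDe_1,\bDe_2,\bPi_3)\cdot\bA+(\bDe_1,\bP_2,\bDe_3)\cdot\bA+(\bP_1,\bDe_2,\bDe_3)\cdot\bA .
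\end{align*}
Every term of $\bE$ has one of the forms \eqref{eq:tangent}, so $\cQ\bE=\bE$. By \eqref{eq:prod},
$$
\|\bE\|_\F\le\eta+6\delta\le7\delta,\qquad\|\bF\|_\F\le6\delta^2 .
$$

\medskip\noindent\textbf{The remainder on the sample.}
Each term of $\bF$ has two factors $\bDe_j$ and one admissible factor, so it suffices to treat $\bF_1=(\bDe_1,\bDe_2,\bPi_3)\cdot\bA$. Let $\bu$ and $\bv$ list the squared row norms of $\bDe_1$ and $\bDe_2$. Then $\|\bu\|_1,\|\bv\|_1\le\delta^2$. Since $\|\bu\|^2\le\|\bu\|_\infty\|\bu\|_1$, we also have $\|\bu\|\le2a_1\delta$, and likewise $\|\bv\|\le2a_2\delta$. Applying \eqref{eq:prod} to single rows gives
$$
F_1(i_1,i_2,i_3)^2\le4a_3^2\,u(i_1)v(i_2).
$$
The right side does not depend on $i_3$. As $Da_3^2\le\mu_0r\,d_1d_2$, inequality \eqref{eq:mix} yields
$$
\|\cR^{1/2}\bF_1\|_\F^2=\frac Dm\sum_{\omega\in\Omega_3}F_1(\omega)^2\le4\mu_0r\,\frac{d_1d_2}m\sum_{(i_1,i_2,i_3)\in\Omega_3}u(i_1)v(i_2)\lesssim\mu_0r(\delta^4+\varepsilon^2\delta^2).
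$$
Hence $\|\cR^{1/2}\bF\|_\F\lesssim\sqrt{\mu_0r}\,(\delta+\varepsilon)\delta$.

\medskip\noindent\textbf{Conclusion.}
By the definition of $\Phi$,
$$
\Phi(\bA)-\bT=(\bE-\hQ\cR\bE)+\bF-(\hQ\cR^{1/2})\cR^{1/2}\bF .
$$
Bound the first term by \eqref{eq:lin}, using $\Lambda(\bE)\le\|\bE\|_\F$, and the last by \eqref{eq:iso}. This gives
$$
\|\Phi(\bA)-\bT\|_\F\lesssim\varepsilon\delta+\delta^2+\sqrt{\mu_0r}\,(\delta+\varepsilon)\delta\lesssim\kappa_0^2\sqrt{\mu_0r}\,(\varepsilon+\eta)\eta,
$$
which is the second assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barak and Moitra(2016)]{BM}
B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{Conference on Learning Theory}, pages 417--445, 2016.

\bibitem[Cai et~al.(2019)]{CLPC}
C.~Cai, G.~Li, H.~V. Poor, and Y.~Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436, 2019.

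\bibitem[Cai et~al.(2022)]{CLX}
J.-F. Cai, J.~Li, and D.~Xia. Provable tensor-train format tensor completion by Riemannian optimization. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.12163.

\bibitem[Chen and Li(2019)]{CL}
J.~Chen and X.~Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Chen and Wainwright(2015)]{CW}
Y.~Chen and M.~J. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025, 2015.

\bibitem[Jain and Oh(2014)]{JO}
P.~Jain and S.~Oh. Provable tensor factorization with missing data. In \emph{Advances in Neural Information Processing Systems}, pages 1431--1439, 2014.

\bibitem[Kelley(1995)]{Kelley}
C.~T. Kelley. \emph{Iterative Methods for Linear and Nonlinear Equations}. SIAM, 1995.

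\bibitem[Keshavan et~al.(2010)]{KMO}
R.~H. Keshavan, A.~Montanari, and S.~Oh. Matrix completion from a few entries. \emph{IEEE Transactions on Information Theory}, 56:2980--2998, 2010.

\bibitem[Kressner et~al.(2014)]{KSV}
D.~Kressner, M.~Steinlechner, and B.~Vandereycken. Low-rank tensor completion by Riemannian optimization. \emph{BIT Numerical Mathematics}, 54:447--468, 2014.

\bibitem[Liu and Moitra(2020)]{LM}
A.~Liu and A.~Moitra. Tensor completion made practical. arXiv:2006.03134, 2020.

\bibitem[Luo et~al.(2026)]{LMSZ}
H.~Luo, A.~Ma, L.~Stephan, and Y.~Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.

\bibitem[Montanari and Sun(2016)]{MS}
A.~Montanari and N.~Sun. Spectral algorithms for tensor completion. arXiv:1612.07866, 2016.

\bibitem[Rauhut et~al.(2014)]{RSS}
H.~Rauhut, R.~Schneider, and \v{Z}.~Stojanac. Tensor completion in hierarchical tensor representations. arXiv:1404.3905, 2014.

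\bibitem[Tong et~al.(2022)]{Tong}
T.~Tong, C.~Ma, A.~Prater-Bennette, E.~Tripp, and Y.~Chi. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2104.14526.

\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Wang et~al.(2023)]{WCW}
H.~Wang, J.~Chen, and K.~Wei. Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2108.07899.

\bibitem[Wei et~al.(2016)]{Wei}
K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung. Guarantees of Riemannian optimization for low rank matrix completion. arXiv:1603.06610, 2016.

\bibitem[Xia and Yuan(2017)]{XY}
D.~Xia and M.~Yuan. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980, 2017. Published in \emph{Foundations of Computational Mathematics}, 19, 2019.

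\bibitem[Yuan and Zhang(2016)]{YZ}
M.~Yuan and C.-H. Zhang. On tensor completion via nuclear norm minimization. \emph{Foundations of Computational Mathematics}, 16:1031--1068, 2016.

\bibitem[Zheng and Lafferty(2016)]{ZL}
Q.~Zheng and J.~Lafferty. Convergence analysis for rectangular matrix completion using Burer--Monteiro factorization and gradient descent. arXiv:1605.07051, 2016.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:trim}}\label{app:trim}

Let $\widehat\bP$ be the projection before trimming. Trimming multiplies it on the left by a diagonal matrix with entries in $[0,1]$ and leaves no row longer than $a_j$, so $\Pi_j(\bB)$ is admissible. Each row is projected onto a ball that contains the corresponding row of $\bP_j$, so $\|\Pi_j(\bB)-\bP_j\|_\F\le\|\widehat\bP-\bP_j\|_\F$.

Let $|\cdot|$ be either the operator norm or the Frobenius norm. In both, $\widehat\bP\bB$ is a best approximation to $\bB$ of rank at most $r_j$, while $\bB_0$ has rank $r_j$. Hence
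$$
|(\bI-\widehat\bP)\bB_0|\le|(\bI-\widehat\bP)\bB|+|\bB-\bB_0|\le2|\bB-\bB_0| .
$$
Multiplying on the right by the pseudoinverse of $\bB_0$ gives $|(\bI-\widehat\bP)\bP_j|\le2|\bB-\bB_0|/\sigma_{\min}(\bB_0)$. Both projections have rank $r_j$, so
$$
\|\widehat\bP-\bP_j\|_\F^2=2r_j-2\operatorname{tr}(\widehat\bP\bP_j)=2\|(\bI-\widehat\bP)\bP_j\|_\F^2\le2r\|(\bI-\widehat\bP)\bP_j\|^2 .
$$
The two bounds follow, since $2\sqrt2\le3$. \qed

\section{Proof of Corollary \ref{cor:init}}\label{app:init}

For each mode $j$, condition \eqref{eq:m1} makes both $x$ and $\sqrt{\mu_0r}\,y$ at most $\varepsilon/(\kappa_0^2\sqrt r)\le1$. Let $\bB_0=\cM_j(\bT)\cM_j(\bT)^\top$. It has the same column space as $\bP_j$, and $\sigma_{\min}(\bB_0)\ge\kappa_0^{-2}$. By Lemma \ref{lem:trim} and Theorem \ref{thm:gram}, with probability at least $1-(d^2+3)\tau$,
$$
\|\widehat\bPi_j-\bP_j\|_\F\le3\kappa_0^2\sqrt r\,\|\widehat\bN_j-\bB_0\|\lesssim\varepsilon .
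$$
A union bound over the three modes completes the proof. \qed

\end{document}
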